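# Exact Mixing Profiles of Deep Jackson Networks after a One-Directional Price Change

Claude

*Autonomous unpublished manuscript*

## Abstract

How long does a network of reusable resources need to reach steady state after it opens, or after its prices change? We answer this question asymptotically for open multi-server Jackson networks, allowing feedback and non-reversible routing. We assume that rates and loads lie in fixed ranges and that the change moves only the external arrival rates, all in the same direction. We also assume that the network is deep: its effective route length is large and exceeds a fixed power of the logarithm of its size. Up to a vanishing error and a small time shift, the total variation distance from steady state then equals $2\Phi(s(t)/2)-1$, where $s(t)$ comes from one differential equation per station. For an empty start, this gives a necessary and sufficient condition for cutoff in terms of a single random walk. For networks with homogeneous layers and a proportional change of demand, it gives the mixing time with its leading constant.

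## 1 Introduction

A firm that experiments with prices observes the long-run effect of a price only after the queues have adjusted to it. Jia, Shi and Shen (2022) make this delay the central step of their regret analysis for network revenue management with reusable resources. For an acyclic network with $L$ layers, their Propositions 3 and 4 bound the mixing time from the empty state and after a price change. They allow each layer a fixed waiting period and add these periods up.

That argument does not identify the actual delay, and it cannot start when there is feedback. We determine the whole curve of convergence for deep networks, whatever their geometry.

### 1.1 Main Results and Contributions

The following hold under Assumptions 1–3 (bounded rates and loads, a one-directional change of arrival rates, and depth), as the depth tends to infinity.

- **The mixing profile.** Theorem 1 expresses the total variation distance at all times through a nonlinear fluid equation.
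- **A cutoff criterion.** From the empty state, or after a fixed proportional rise in demand, Corollary 1 decides whether convergence is abrupt and locates the transition. Cutoff can fail even in an acyclic network (Appendix B).
- **Sharp constants for layered networks.** Corollary 2 treats homogeneous layers with arbitrary wiring. For $L$ identical single-server stations in series, a move from load $\rho^0$ to load $\rho$ takes time asymptotic to
$$\frac{L}{\mu(1-\rho)^2}\quad\text{if }\rho^0<\rho,\qquad \frac{L}{\mu(1-\rho)(1-\rho^0)}\quad\text{if }\rho^0>\rho .$$

An ordinary fluid limit is not enough. With $I$ stations, deviations of order $I^{-1/2}$ per station are still visible in total variation. We therefore need small *relative* errors, and we need them conditionally on the state of the whole network. An exact formula for the transient law (Proposition 2) makes this possible.

### 1.2 Literature Review

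**Convergence of Jackson networks.** Blanc (1988) studies relaxation times, and Fayolle et al. (1993) prove exponential ergodicity. Ignatiouk-Robert and Tibi (2012) estimate the essential spectral radius, and Lorek and Szekli (2015) bound the spectral gap. These results concern decay rates and do not locate the mixing time of a large network.

**Fluid approximations.** Our benchmark equation is the approximation of Agnew (1976) and Wang, Tipper and Banerjee (1996). On lattices it discretizes the hydrodynamic equation of the zero-range process (Rezakhanlou 1991).

**Cutoff.** Cutoff is known for asymmetric exclusion on a segment (Labbé and Lacoin 2019; Elboim and Schmid 2024) and for the mean-field zero-range process (Merle and Salez 2019). Lacoin (2016) obtains a Gaussian profile for symmetric exclusion on the circle. Closest in scope is Salez (2023), who treats reversible exclusion with reservoirs on arbitrary networks. There the mean occupancies solve a closed linear equation, which they do not here. We know of no earlier mixing profile for Jackson networks with general routing.

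**Techniques.** Proposition 2 is in the spirit of the representation of Helffer and Sjöstrand (1994). Locating a second-class customer by comparing nearby equilibria follows Cator and Groeneboom (2006) and Balázs and Seppäläinen (2010). We also use the doubling of variables of Crandall and Lions (1983) and an approximate version of the domination criterion of Holley (1974).

## 2 Problem Formulation

There are $I$ stations with unlimited waiting room. Station $i$ has $c_i$ exponential servers of rate $\mu_i$. Put
$$\varphi_i(n)=\mu_i\min(n,c_i),\qquad r_i(n)=\varphi_i(n+1)-\varphi_i(n).$$
A customer served at $i$ moves to $j$ with probability $P_{ij}$ and exits with probability $P_{i0}$. The matrix $G=\sum_{n\ge0}P^n$ is finite. The old and new prices induce Poisson arrival rates $\alpha^0$ and $\alpha$, written as row vectors. The throughputs are $\lambda^0=\alpha^0G$ and $\lambda=\alpha G$.

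For $0\le z_i<c_i\mu_i$, define the product law
$$\pi_z(x)\propto\prod_i \frac{z_i^{x_i}}{\varphi_i(1)\cdots\varphi_i(x_i)}.$$
Let $m_i(z_i)$ be the mean of its $i$th coordinate and let $\tau_i=m_i'$. For one server, $\tau_i(z)=\mu_i/(\mu_i-z)^2$.

The queue-length vector starts from $\pi_{\lambda^0}$ and runs with input $\alpha$. Let $d(t)$ be the total variation distance between its law at time $t$ and $\pi=\pi_\lambda$.

**Assumption 1.** For a fixed $\kappa\in(0,1)$ and all $i$, we have $\mu_i\ge\kappa$, $c_i\mu_i\le1/\kappa$, $\lambda_i\ge\kappa$ and $\max(\lambda_i,\lambda^0_i)\le(1-\kappa)c_i\mu_i$.

**Assumption 2.** Routing and service rates do not change, and $\alpha^0=\alpha+\sigma\Delta$ with $\Delta\ge0$ and $\sigma\in\{-1,1\}$.

The empty start is the case $\alpha^0=0$. Let $P^*_{kj}=\lambda_jP_{jk}/\lambda_k$ be the reversed routing matrix, and set
$$H=\max_k\sum_j\frac{\lambda_jG_{jk}}{\lambda_k},\qquad g=\max_kG_{kk},\qquad D=H/g .$$
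Thus $H$ is the largest mean length of a reversed route, and the *depth* $D$ discounts it for repeated visits. For $L$ stations in series, $H=D=L$.

**Assumption 3.** $D\ge(\log(IH))^{200}$.

Constants $c,C>0$ depend only on $\kappa$ and may change between lines. Note that $G_{jk}\le g$, $\sum_jG_{jk}\le CH$ and $D\le\min(I,H)$. We call $z$ *admissible* if $0\le z_i\le(1-\kappa/4)c_i\mu_i$ for all $i$. We write $\nabla_if(x)=f(x+e_i)-f(x)$.

Two standard facts are used throughout. Networks with ordered initial states and inputs can be coupled to remain ordered. Cooperative differential equations, in which each derivative is nondecreasing in the other coordinates, obey the comparison principle.

## 3 Fluid Benchmark and Transient Law

If the law remained of the form $\pi_{z(t)}$, conservation of customers would give
$$\tau_i(z_i)\,z_i'=(\alpha+zP-z)_i,\qquad z(0)=\lambda^0 .\tag{1}$$
For the solution of (1), define
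$$w(t)=\sigma(z(t)-\lambda),\qquad s(t)=\|w(t)\|,\qquad\text{where }\ \|y\|^2=\sum_i\frac{\tau_i(\lambda_i)}{\lambda_i}y_i^2 .$$

**Proposition 1.** Under Assumptions 1 and 2, $w$ is nonincreasing and $w\ge wP\ge0$. Moreover,
$$w_k(t)\le Ce^{-ct/H},\qquad w_k(t+u)\le Cs(t)\sqrt{g/u}\quad(u>0).\tag{2}$$

The true law is not a product. However, it satisfies the identity that characterizes $\pi_z$, with $z$ replaced by a random vector.

**Proposition 2.** Let a network $X$ start from $\pi_{\lambda^0}$ and have bounded, piecewise continuous, deterministic input $\alpha(t)$. Along its path, solve
$$Z_i'=r_i(X_i(t))\,(\alpha(t)+ZP-Z)_i,\qquad Z(0)=\lambda^0.$$
Then for every $f\ge0$,
$$\mathbb E[\varphi_i(X_i(t))f(X(t)-e_i)]=\mathbb E[Z_i(t)f(X(t))].\tag{3}$$

Given a path $X$, a *walker* at station $j$ jumps at rate $r_j(X_j)$. It is an extra customer who uses only spare servers. A *forward* walker follows $P$. A *backward* walker runs backward in time and follows $P^*$. A return to the same station counts as a jump.

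## 4 Concentration Bounds

From now on Assumptions 1–3 hold and $D$ is sufficiently large in terms of $\kappa$. Set
$$\ell=D^{1/100},\quad T=H\ell,\quad S=H\ell^{-3},\quad h=H\ell^{-10},\quad h'=H\ell^{-32}.$$
Then $\sqrt{gH}=H\ell^{-50}$. A quantity is *negligible* if it is at most $e^{-c\ell}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Since $\log(IH)\le\sqrt\ell$, factors polynomial in $I,H,\ell$ preserve negligibility.

After an abrupt rise in demand, one cannot expect $Z$ to concentrate, because a second-class customer in a rarefaction fan chooses a random speed (Ferrari and Kipnis 1995). We therefore spread the change over time $h$. Let
$$\alpha(t)=\alpha+\sigma\chi(t)\Delta,\qquad \chi(t)=\min\{1,(1-t/h)^+\}.$$
Below, $X$ is the network with this input, $\tilde d(t)$ is its distance from $\pi$, and
$$W=\sigma(Z-\lambda),\qquad a(t)=\mathbb EW(t).$$

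**Proposition 3.** On every path, $W$ is nonnegative and nonincreasing. Also $\tilde d(t+h)\le d(t)\le\tilde d(t)$ for $t>0$.

**Proposition 4.** For each $k$ and $t\in[h,T]$, w.o.p. $W_k(t)\le a_k(t-h')+\ell^{-11}$.

The next result bounds the time that a walker needs for its route in a stationary network.

**Proposition 5.** Let $\bar z=\bar\alpha G$ with $\bar\alpha\ge0$ and $\lambda_i\le\bar z_i\le(1-\kappa/2)c_i\mu_i$. Start a backward walker at a given station and time in the stationary network with input $\bar\alpha$. Charge $\tau_j(\bar z_j)$ for each jump from $j$, and let $\Sigma(u)$ be the total charge after $u$ time units. Then w.o.p.
$$u\le\Sigma(u)+CH\ell^{-7}$$
for all $u\le H$ at which the walker has not exited.

## 5 Mixing Time Analysis

We first compare $W$ with the benchmark up to an additive error, and then up to a relative error.

**Proposition 6.** For each $k$ and $t\in[3S,T]$, w.o.p. $W_k(t)\le w_k(t-2S)+C\ell^{-7}$.

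**Proposition 7.** There is $K=K(\kappa)$ such that, for all $k$ and $t\in[KS,T]$,
$$\mathbb E\big(W_k(t)-(1+C\ell^{-3})w_k(t-KS)\big)^+\le e^{-c\ell}.\tag{4}$$
Further, fix $\varepsilon\in(0,1)$ and let $D$ be large in terms of $\varepsilon$ too. If $t\in[h,T-H]$ and $1/I\le y\le w_k(t+\varepsilon H/4)$, then
$$\mathbb E(1-W_k(t)/y)^+\le C/(\varepsilon\ell).\tag{5}$$

Let $\Psi(s)=2\Phi(s/2)-1$, where $\Phi$ is the standard normal distribution function.

**Theorem 1.** For all $\kappa,\varepsilon\in(0,1)$ there is $D_0$ such that every network satisfying Assumptions 1–3 with $D\ge D_0$ obeys
$$d(t)\ge\Psi\big(s(t+\varepsilon H)\big)-\varepsilon\quad\text{for all }t\ge0,$$
$$d(t)\le\Psi\big(s(t-\varepsilon H)\big)+\varepsilon\quad\text{for all }t\ge\varepsilon H.$$

The corollaries concern sequences of networks that satisfy Assumptions 1–3 with fixed $\kappa$ and $D\to\infty$. Such a sequence has *cutoff at* $t_*$ if $d((1-\varepsilon)t_*)\to1$ and $d((1+\varepsilon)t_*)\to0$ for every $\varepsilon\in(0,1)$.

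**Corollary 1.** Let $\alpha^0=\theta\alpha$ with fixed $\theta\in[0,1)$. Let $\zeta_k$ be the exit time of a $P^*$-walk from $k$ whose holding time at $j$ is exponential with mean $\tau_j(\lambda_j)$. Put
$$\mathcal S(t)=\sum_k\mathbb P(\zeta_k>t)^2 .$$
There is cutoff at $t_*$ if and only if $\mathcal S((1-\varepsilon)t_*)\to\infty$ and $\mathcal S((1+\varepsilon)t_*)\to0$ for every $\varepsilon\in(0,1)$.

**Corollary 2.** Suppose there are $L$ layers. Customers enter only at layer 1, and after layer $l$ they exit or move to layer $l+1$. Stations in layer $l$ share the parameters $(c_l,\mu_l,\lambda_l)$. Let $\alpha^0=\theta\alpha$ with fixed $\theta\ne1$. Then $H=D=L$, and there is cutoff at
$$t_*=\sum_{l=1}^L\tau_l(\lambda_l)\quad\text{if }\theta<1,\qquad t_*=\sum_{l=1}^L\frac{m_l(\theta\lambda_l)-m_l(\lambda_l)}{(\theta-1)\lambda_l}\quad\text{if }\theta>1.$$

## 6 Conclusion

In a deep Jackson network with bounded rates and loads, equation (1) determines the distance from steady state after a one-directional change of arrival rates. The result is asymptotic and concerns fixed accuracy. The exponent 200 has not been optimized. Shallow networks, changes of mixed direction, and price-dependent routing or service rates are not covered.

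## A Summary of Major Notation

| Symbol | Meaning |
|---|---|
| $H,\ g,\ D$ | largest mean reversed route length, largest mean visit count, depth |
| $z,\ w,\ s$ | fluid throughput, its deviation from $\lambda$, and the norm of that deviation |
| $Z,\ W,\ a$ | random throughput, its deviation from $\lambda$, and the mean deviation |
| $V_k(x)$ | $(xG)_k$, the mean remaining number of services at $k$ |
| $R[\beta,X]$ | value of $V$ carried by forward walkers injected at rate $\beta$ (Appendix D) |
| $N,\ \bar N$ | true and fluid deviations of the mean of $V$ (Appendix E) |

## B Illustrative Examples

**Feedback.** Place identical stations on $\{1,\dots,n\}^q$, with $q$ fixed. Route customers by simple random walk until they leave the box, and let $\alpha_i=\lambda P_{i0}$ for a constant $\lambda$. Then $H\asymp n^2$ and $g=O(n)$. Diagonalizing $P$ gives $\mathcal S(t)\asymp n^qe^{-2\gamma t/\tau(\lambda)}$, where $\gamma$ is the smallest eigenvalue of $\mathrm{Id}-P$. From the empty state, there is therefore cutoff at $q\tau(\lambda)\log n/(2\gamma)$.

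**An acyclic network without cutoff.** Take two lines of $L$ single-server stations with $\mu_i=1$. A fraction $L^{-1/2}$ of the output of the first line enters the head of the second. Choose arrivals at the two heads so that every $\lambda_i=1/2$, which gives $\tau_i(\lambda_i)=4$. A reversed route continues from the second line into the first with probability $L^{-1/2}$. Hence $\mathcal S(5L)\le2$ and $\mathcal S(6L)\ge1/16$ for large $L$. By Corollary 1, there is no cutoff from the empty state.

## C Technical Results in Section 3

**Proof of Proposition 1.**

Extend each $\tau_i$ by constants outside the admissible range, so that $c\le\tau_i\le C$ by Lemma 1 below. With $p=w-wP$, we have $w_i'=-p_i/\tau_i$ and $p'=(p/\tau)P-p/\tau$. Since $p(0)=\Delta$, it follows that $p\ge0$. Thus $w=pG$ is nonnegative and nonincreasing, and $z$ stays between $\lambda^0$ and $\lambda$.

Also $w'\le c(wP-w)$, so
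$$w(t+u)\le w(t)e^{cu(P-\mathrm{Id})}.$$
The ratio $(\lambda e^{u(P-\mathrm{Id})})_k/\lambda_k$ is the survival probability of a rate-one $P^*$-walk. Its mean lifetime is at most $H$ from every station, so this probability is at most $2^{-\lfloor u/2H\rfloor}$. This gives the first bound in (2).

The right side of the display is nonincreasing in $u$, so it is at most its average over $[0,u]$. Coordinate $k$ of that average is $\sum_jw_j(t)q_j$, where $0\le q_j\le Cg/u$ and $\sum_jq_j\le C$. Cauchy–Schwarz gives the second bound.

Q.E.D.

**Proof of Proposition 2.**

On summable functions of $x$, define the bounded operators
$$(A_i\nu)(x)=\varphi_i(x_i+1)\nu(x+e_i),\qquad (B_i\nu)(x)=\nu(x-e_i)\mathbf 1\{x_i\ge1\}.$$
The law $\nu_t$ of $X(t)$ solves $\nu_t'=\mathcal A_t\nu_t$, where
$$\mathcal A_t=\sum_j\alpha_j(t)(B_j-1)+\sum_j\Big(P_{j0}+\sum_lP_{jl}B_l-B_j\Big)A_j .$$
The commutator $A_iB_i-B_iA_i$ is multiplication by $r_i(x_i)$, and operators at different stations commute. Hence $b_i=A_i\nu_t$ satisfies
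$$b_i'=\mathcal A_tb_i+r_i\Big(\alpha_i(t)\nu_t+\sum_jb_jP_{ji}-b_i\Big),\qquad b_i(0)=\lambda_i^0\nu_0 .$$
The functions $x\mapsto\mathbb E[Z_i(t);X(t)=x]$ solve the same bounded linear system with the same initial value. Uniqueness gives (3).

Q.E.D.

**Lemma 1.** (One station) For admissible $z$ there is a nondecreasing function $\psi_z$ with $0<\psi_z(n)\le C(n+1)$ such that
$$\varphi(n)\psi_z(n-1)-z\psi_z(n)=n-m(z),\qquad \partial_z\pi_zf=\pi_z[\psi_z\nabla f]$$
for Lipschitz $f$. The function $\tau(z)=\pi_z\psi_z$ is nondecreasing, $C$-Lipschitz, and takes values in $[c,C]$.

**Proof of Lemma 1.** In an isolated queue with arrival rate $z$, let
$$\psi_z(n)=\int_0^\infty(\mathbb E_{n+1}X(t)-\mathbb E_nX(t))\,dt .$$
This is the gradient of the solution of Poisson's equation for $n-m(z)$, which gives the first identity. It is also the mean lifetime of an extra customer who leaves at rate $r(X(t))$. It therefore increases with $n$ and $z$ and is at least $1/\mu$.

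Summation by parts gives $z\,\partial_z\pi_zf=\operatorname{Cov}(X,f)=z\pi_z[\psi_z\nabla f]$. Taking $f=\mathbf 1\{X>n\}$ yields
$$\psi_z(n)\le\sum_{l>n}\frac{l\,\pi_z(l)}{z\pi_z(n)}\le C(n+1).$$
The case $z=0$ follows by continuity. Finally, $m$ is smooth in $(z,\mu)$, and the parameters range over a compact set. Q.E.D.

Combining Lemma 1 with (3), for every admissible number $z$ we obtain
$$\mathbb EX_k(t)-m_k(z)=\mathbb E[(Z_k(t)-z)\psi_z(X_k(t))].\tag{6}$$

## D Technical Results in Section 4

Let $V_k(x)=(xG)_k$ and $G_{0k}=0$. Given a path $X$, inject independent forward walkers at rates $\beta(t)\ge0$. Their mean occupancy $p$ solves $p'=\beta+(rp)P-rp$, where $rp$ is the coordinatewise product. Define $R[\beta,X]=pG$, so that
$$R_k'=(\beta G)_k-r_k(X_k)(R-RP)_k .\tag{7}$$
Lemmas 2–4 appear at the end of this appendix.

**Proof of Proposition 3.**

Put $p=W-WP-\chi\Delta$. Then $W'=-rp$, $p(0)=0$ and $p'=-\chi'\Delta+(rp)P-rp$. Hence $p\ge0$, so $W=(p+\chi\Delta)G$ is nonnegative and nonincreasing. Moreover,
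$$W(t)=R[h^{-1}\Delta\mathbf 1_{[0,h]},X](t)\qquad(t\ge h).\tag{8}$$
The same argument with $\chi=0$ and $p(0)=\Delta$ shows that $W\ge0$ for the abrupt change.

For $t>0$, both laws have full support. By (3), the density $f_t$ of either law with respect to $\pi$ satisfies
$$f_t(x+e_i)/f_t(x)=\mathbb E[Z_i(t)\mid X(t)=x]/\lambda_i .$$
So $f_t$ is increasing if $\sigma=1$ and decreasing if $\sigma=-1$. Each distance is therefore attained on an event that is monotone in this direction. The gradual input lies between the inputs with an abrupt change at time $0$ and at time $h$. Monotone coupling gives the two inequalities.

Q.E.D.

**Proof of Proposition 4.**

Let $X'$ have input $\alpha(u-\sigma h')$, and start both networks from $\pi_{\lambda^0}$ at time $-h'$. The extra input $\beta(u)=\alpha(u-\sigma h')-\alpha(u)$ is nonnegative and equals $h'\Delta/h$ on $[h',h-h']$. Since $(\Delta G)_k\le C$, equation (8) gives
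$$h'W_k(t)\le R_k[\beta,X](t)+Ch'^2/h .$$
The law of $X'(t)$ is that of $X(t-\sigma h')$. Equation (3) with $f=1$ and conservation of customers give
$$\frac{d}{dt}\,\sigma\,\mathbb EV(X(t))=\chi\Delta G-a.\tag{9}$$
Since $a$ is nonincreasing, $\mathbb EV_k(X'(t))-\mathbb EV_k(X(t))\le h'a_k(t-h')$. Lemmas 3 and 4 now show that w.o.p.
$$R_k[\beta,X](t)\le h'a_k(t-h')+CH\ell^{-49}.$$
After division by $h'$, the total error is at most $C\ell^{-17}$.

Q.E.D.

**Proof of Proposition 5.**

We may let the walker follow $\bar P_{kj}=\bar z_jP_{jk}/\bar z_k$. Indeed, the likelihood ratio of a route from $k$ to $j$ is $\lambda_j\bar z_k/(\lambda_k\bar z_j)\le C$, and we apply this at the first violation of the claim.

Let $\bar X$ be the stationary network. Let $\Gamma_k(t)$ be the mean lifetime, given $\bar X$, of the walker started at $(k,t)$. Its mean total charge is
$$\bar H_k=\sum_j\bar z_jG_{jk}\tau_j(\bar z_j)/\bar z_k\le CH.$$

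**Concentration of $\Gamma$.** Dividing (7) by $\bar z_k$ gives the Kolmogorov equation of the backward walker. Hence
$$R_k[\bar\alpha\mathbf 1_{[t-u,t]},\bar X](t)=\bar z_k\,\mathbb E[\min(\text{lifetime},u)\mid\bar X],$$
which increases to $\bar z_k\Gamma_k(t)$ as $u\to\infty$.

Put $\eta=\ell^{-15}$ and apply Lemma 4 twice with $\beta=\eta\bar\alpha\mathbf 1_{[t-u,t]}$. First add $\beta$ to $\bar X$. Then add it to a stationary network with input $(1-\eta)\bar\alpha$; the result can be coupled below $\bar X$. As $u\to\infty$, the two enlarged networks converge in law at time $t$ to $\pi_{(1+\eta)\bar z}$ and $\pi_{\bar z}$, respectively. By Lemma 1,
$$\pi_{(1\pm\eta)\bar z}V_k-\pi_{\bar z}V_k=\pm\eta\bar z_k\bar H_k+O(\eta^2H).$$
With Lemmas 2 and 3, the first application bounds $\Gamma_k(t)$ from above and the second from below. Thus w.o.p.
$$|\Gamma_k(t)-\bar H_k|\le C\eta H+CH\ell^{-49}/\eta\le C\eta H.\tag{10}$$
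By (7), $\Gamma_k(t)-t$ is nonincreasing. A union bound over a grid of mesh $\eta H$ therefore extends (10) to all stations and all times in the relevant interval of length $H$.

**The two clocks.** Fix a path $\bar X$ on which this holds, and let $Y_u$ be the walker's position. Both $u+\Gamma_{Y_u}(t-u)$ and $\Sigma(u)+\bar H_{Y_u}$ are martingales when stopped at exit, where $\Gamma_0=\bar H_0=0$. Their difference is within $C\eta H$ of $u-\Sigma(u)$.

Stop also when $u=H$ or $\Sigma(u)>H$, after which there is nothing to prove. Sample the difference each time $u+\Sigma(u)$ has grown by $\eta H$. This gives at most $C/\eta$ increments, each of size at most $C\eta H$. By the maximal Azuma inequality, w.o.p. all partial sums are at most $CH\sqrt{\eta\ell}=CH\ell^{-7}$. Between samples, $u-\Sigma(u)$ grows by at most $\eta H$.

Q.E.D.

**Lemma 2.** (Monotonicity) For a forward walker $Y$, the mean $\mathbb E[G_{Y(t),k}\mid X]$ is nondecreasing in the path $X$, and so is $R[\beta,X]$. Let $F_u(x)=\mathbb E[V_k(X(t))\mid X(u)=x]$ and $v_j=\nabla_jF_u(x)$. Then $v$ is nondecreasing in $x$, and
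$$0\le(Pv)_j\le v_j\le G_{jk}.$$

**Proof of Lemma 2.** As a vector indexed by $k$, the first mean solves (7) with $\beta=0$. Increasing $X$ decreases $r$, and $R-RP\ge0$, so comparison applies.

A network started from $x$ together with a walker started at $j$ is a network started from $x+e_j$. Thus $v_j$ is the mean of $G_{Y(t),k}$, and it increases with $x$. Given $X$, this mean solves $-\partial_uv=-rq$ with $q=v-Pv$. Then $-\partial_uq=P(rq)-rq$, and $q=e_k$ at $u=t$. Hence $q\ge0$ and $v_j\le G_{jk}$. Q.E.D.

**Lemma 3.** (Workload concentration) Under an admissible $\pi_z$, and under the law of $X(t)$ for $t\le2T$, w.o.p. $V_k$ is within $CH\ell^{-49}$ of its mean.

**Proof of Lemma 3.** Let $|\vartheta|=(gH)^{-1/2}$, so that $|\vartheta|g=D^{-1/2}$. The coordinates of $\pi_z$ are independent with uniform exponential tails. Revealing them one at a time shows that, whenever $|\nabla_jF|\le G_{jk}$,
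$$\log\pi_ze^{\vartheta(F-\pi_zF)}\le C\vartheta^2\sum_jG_{jk}^2\le C.$$
This applies to $V_k$ and to $F_0$.

For the evolution, use $e^y-1-y\le y^2$ for $|y|\le1$, and apply (3) to the service terms, noting that $Z_j\le C\lambda_j$. With $v_0=0$,
$$\frac{d}{du}\mathbb Ee^{\vartheta F_u(X(u))}\le C\vartheta^2\,\mathbb E\Big[e^{\vartheta F_u(X(u))}\Big(\sum_j\alpha_j(u)v_j^2+\sum_j\lambda_j\sum_{l\ge0}P_{jl}(v_l-v_j)^2\Big)\Big].$$
All terms are integrable because $X(u)$ is dominated by $\pi_{\lambda\vee\lambda^0}$. The first sum is at most $g(\alpha(u)G)_k\le Cg$. Since $\lambda-\lambda P=\alpha$, Lemma 2 shows that the second equals
$$2\sum_j\lambda_jv_j(v-Pv)_j-\sum_j\alpha_jv_j^2\le2g\sum_j\alpha_jv_j\le Cg .$$
So the logarithm of the centered exponential moment of $V_k(X(t))$ is at most $C+Ct/H\le C\ell$. Chernoff's bound finishes the proof. Q.E.D.

**Lemma 4.** (Adding a stream) Let $X$ be any network with deterministic input, and let $\beta\ge0$ be bounded with bounded support. A network $X'\ge X$ with the extra input $\beta$ can be constructed so that, at a given time $t$, w.o.p.
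$$(1-D^{-1/2})R_k[\beta,X]-H\ell^{-49}\le V_k(X')-V_k(X)\le(1+D^{-1/2})R_k[\beta,X']+H\ell^{-49}.$$

**Proof of Lemma 4.** Reveal all of $X$. Add the extra customers in order of arrival, revealing the entire trajectory of each. Each is a forward walker in the environment formed by $X$ and the earlier extra customers. The rates $r$ telescope, so the total $X'$ is a network with the required input.

Each extra customer contributes a mark $G_{Y(t),k}\in[0,g]$ to $J=V_k(X'(t))-V_k(X(t))$. Let $Q$ be the compensator of this sum in the order of revelation. Every intermediate environment lies between $X$ and $X'$, so Lemma 2 gives
$$R_k[\beta,X]\le Q\le R_k[\beta,X'].$$
For $|\vartheta|g\le1$ and $y\in[0,g]$, we have $e^{\vartheta y}-1\le(\vartheta+\vartheta^2g)y$. Hence $\mathbb E\exp(\vartheta J-(\vartheta+\vartheta^2g)Q)\le1$. Take $\vartheta=\pm(gH)^{-1/2}$ and apply Markov's inequality at level $e^\ell$. Q.E.D.

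## E Technical Results in Section 5

Define
$$N(t)=\sigma(\mathbb EX(t)-m(\lambda))G,\qquad \bar N(t)=\sigma(m(z(t))-m(\lambda))G.$$
Then $N(0)=\bar N(0)$. By (9) and (1), $N'=\chi\Delta G-a$ and $\bar N(t)=\int_t^\infty w$. All coordinates of $N$ and $\bar N$ are $C$-Lipschitz.

**Proof of Proposition 6.**

We show that
$$0\le N_k(t)-\bar N_k(t)\le Ch\qquad(0\le t\le T).\tag{11}$$
Given (11), for $t\ge3S$,
$$a_k(t-h')\le\frac{N_k(t-2S)-N_k(t-S)}S\le w_k(t-2S)+C\ell^{-7},$$
and Proposition 4 completes the proof.

**Lower bound in (11).** If $\mathcal L_u$ is the generator at time $u$, then $\pi_z\mathcal L_uF=\sum_i(\alpha(u)+zP-z)_i\,\pi_z\nabla_iF$. With $F_u$ from Lemma 2, equation (1) and Lemma 1 give
$$\frac d{du}\,\sigma\pi_{z(u)}F_u=\sum_iw_i'\operatorname{Cov}_{\pi_z}\big(\psi_{z_i}(x_i),\nabla_iF_u\big)-\chi(u)\sum_i\Delta_i\,\pi_z\nabla_iF_u .$$
Each covariance is nonnegative, because both functions increase with $x_i$ and the coordinates are independent. The derivative is therefore nonpositive. Comparing $u=0$ with $u=t$ gives the claim.

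**Upper bound in (11).** For a large constant $C_1$, maximize
$$\frac{N_k(t)-\bar N_k(t')}{\lambda_k}-\frac{(t-t')^2}{2h}-C_1\ell^{-11}t$$
over $k$, $t\in[0,T]$ and $t'\ge0$. Since $\ell^{-11}T=h$, it suffices to bound the maximum by $Ch$.

At a maximizer, $|t-t'|\le C_2h$ by the Lipschitz property. The bound is immediate if $t\le(C_2+2)h$ or $N_k(t)\le\bar N_k(t')$. We show that the remaining case is impossible.

In that case, maximality in $k$ and $\lambda\ge\lambda P$ imply $\big((N(t)-\bar N(t'))(\mathrm{Id}-P)\big)_k\ge0$. That is,
$$\sigma\big(\mathbb EX_k(t)-m_k(z_k(t'))\big)\ge0.\tag{12}$$
Maximality in $t'>0$ gives $(t'-t)/h=w_k(t')/\lambda_k$. Comparing $t$ with $t-u$ for $u=h\ell^{-11}$, we get
$$\Big(1-\frac{h'}u\Big)a_k(t-h')\le\frac1u\int_{t-u}^ta_k\le w_k(t')+\lambda_k\Big(\frac12-C_1\Big)\ell^{-11}.$$
Here $h'/u=\ell^{-11}$. For large $C_1$, Proposition 4 shows that w.o.p. $W_k(t)\le b$, where $b=w_k(t')-\ell^{-11}\ge0$.

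Apply (6) with $z=\lambda_k+\sigma b$, using Cauchy–Schwarz on the exceptional event:
$$\sigma\big(\mathbb EX_k(t)-m_k(\lambda_k+\sigma b)\big)\le e^{-c\ell}.$$
Since $m_k'\ge c$, the left side of (12) is at most $e^{-c\ell}-c\ell^{-11}<0$, a contradiction.

Q.E.D.

**Proof of Proposition 7.**

We compare a backward walker in $X$ with one driven by (1). They follow the same route until the fluid deviation is large enough for Proposition 6 to give a relative bound.

**Stationary bounds on blocks.** Let $b\in[3S,T]$ be a multiple of $S$. Set
$$\bar z^b=(1+C\ell^{-7})\lambda+w(b-2S)\quad\text{if }\sigma=1,\qquad \bar z^b=\lambda\quad\text{if }\sigma=-1.$$
Proposition 1 gives $\bar z^b(\mathrm{Id}-P)\ge\alpha$, and Proposition 6 gives $Z(b)\le\bar z^b$ w.o.p. By Lemma 5 below and monotone coupling, w.o.p. $X$ lies below a stationary network with throughput $\bar z^b$ throughout $[b,b+S]$.

On a given route, a walker in a smaller environment moves faster. So Proposition 5 applies to a backward walker in $X$ during this block, with charges $\tau_j(\bar z_j^b)$. We take a union bound over the blocks and over the station at which the walker enters each block. Summed over at most $\ell^4+1$ blocks, the errors total at most $CS$.

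**Two walkers.** Let $\xi_0=k,\xi_1,\dots$ be a $P^*$-route. The *true* walker starts at $t_0=t$, runs backward in $X$, and reaches $\xi_n$ at time $t_n$. The *fluid* walker starts at $u_0=t-KS$, runs backward at rates $1/\tau_j(z_j(u))$, and reaches $\xi_n$ at time $u_n$. Construct it from independent unit exponentials $E_0,E_1,\dots$.

Stop the fluid walker when it exits, reaches time $0$, or is at a point $(j,u)$ with $w_j(u)\ge\ell^{-4}$. Suppose this happens at $(\xi_M,u_*)$. By (1) and optional stopping,
$$w_k(u_0)/\lambda_k=\mathbb E[w_{\xi_M}(u_*)/\lambda_{\xi_M}],\tag{13}$$
where the value at exit is zero.

Write $\tau_{(n)}=\tau_{\xi_n}(\lambda_{\xi_n})$. For $n<M$, we have $w_{\xi_n}(u)\le\ell^{-4}$ for all $u\ge u_{n+1}$. Thus $\tau_{(n)}E_n\le(1+C\ell^{-4})(u_n-u_{n+1})$.

By Bernstein's inequality, w.o.p. $\sum_{j<n}\tau_{(j)}(1-E_j)\le S$ for all $n\le C_3T$. For large $C_3$, this also forces $M<C_3T$. As $\ell^{-4}T=S$, it follows that
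$$\sum_{j<n}\tau_{(j)}\le u_0-u_n+CS\qquad(n\le M).\tag{14}$$

**The true walker keeps its lead.** On the events above, we claim that $t_n\ge u_n+4S$ for all $n\le M$. Suppose the first failure is at $n+1$. Then at time $u_{n+1}+4S$ the true walker is still at $\xi_n$.

For $j<n$, it left $\xi_j$ in a block with $b\ge u_{j+1}+3S$. In that block $\bar z^b_{\xi_j}\le\lambda_{\xi_j}+C\ell^{-4}$. The block bounds and (14) give
$$t-u_{n+1}-4S\le(1+C\ell^{-4})\sum_{j<n}\tau_{(j)}+CS\le u_0-u_{n+1}+CS .$$
The constant $C$ does not depend on $K$. Since $t-u_0=KS$, this is impossible for large $K$.

**Proof of (4).** Given $X$, the value of $W/\lambda$ along the true walker is a bounded martingale until time $h$. The index $M$ is a stopping index for the route once the independent variables $E_n$ are revealed. Stop the true walker at $t_M$, or at time $h$ if it gets there first.

Proposition 6 on the grid and the monotonicity of $W$ show that w.o.p.
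$$W_j(u+4S)\le w_j(u)+C\ell^{-7}\quad\text{for all }j\text{ and }u\in[0,T-4S].$$
By the claim, w.o.p. $t_M\ge u_*+4S$. If $w_{\xi_M}(u_*)\ge\ell^{-4}$, it follows that
$$W_{\xi_M}(t_M)\le(1+C\ell^{-3})w_{\xi_M}(u_*).$$
This also holds if $u_*=0$, since $W\le w(0)$, and at exit, where both sides vanish.

The fluid walker is independent of $X$. By optional stopping and (13),
$$W_k(t)\le(1+C\ell^{-3})w_k(u_0)+C\,\mathbb P(\text{an exceptional event occurs}\mid X).$$
This gives (4).

**Proof of (5).** By (2) and (4), $a(T)$ is negligible. By (6) with $z=\lambda_k$, so is $N(T)$. Hence (11) gives
$$\int_u^Ta_k\ge\int_u^Tw_k-e^{-c\ell}\qquad(h\le u\le T).$$
Split $[t,t+\varepsilon H/4]$ into $\lfloor\ell\rfloor$ equal intervals. On this range $1/I\le w_k\le C$, and $\log I\le\sqrt\ell$. So one of the intervals, say $[b,b']$, has $w_k(b)\le2w_k(b')$.

Let $Q(u)=(1+C\ell^{-3})w_k(u-KS)-W_k(u)$. By (4), $\mathbb EQ(u)^-$ is negligible. Therefore
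$$\int_{b+KS}^T\mathbb EQ(u)^+du\le(C\ell^{-3}T+KS)w_k(b)+e^{-c\ell}\le CH\ell^{-2}w_k(b').$$
Some $u\in[b+KS,b']$ thus has $\mathbb EQ(u)^+\le Cw_k(b')/(\varepsilon\ell)$. Finally, monotonicity gives
$$(1-W_k(t)/y)^+\le(1-W_k(u)/w_k(u))^+\le Q(u)^+/w_k(b').$$

Q.E.D.

**Proof of Theorem 1.**

All $o(1)$ terms are uniform as $D\to\infty$ with $\kappa,\varepsilon$ fixed. Choose $B$ with $\Psi(B)\ge1-\varepsilon/2$.

**Distance between product laws.** Suppose $\|y\|\le2B$ and $\max_i|y_i|=o(1)$. Under $\pi$, the log-likelihood ratio of $\pi_{\lambda+\sigma y}$ is
$$\sum_i\log(1+\sigma y_i/\lambda_i)\,(x_i-m_i(\lambda_i))-\tfrac12\|y\|^2+o(1).$$
The sum has variance $\|y\|^2+o(1)$, and the third absolute moments of its terms add up to $o(1)$. Apply the central limit theorem with the bounded Lipschitz test function $u\mapsto(1-e^u)^+$. This gives
$$\|\pi_{\lambda+\sigma y}-\pi\|_{\rm TV}=\Psi(\|y\|)+o(1).\tag{15}$$

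**Upper bound.** Let $t\in[\varepsilon H,T]$. We may assume $s(t-\varepsilon H)\le B$. Put $y=(1+C\ell^{-3})w(t-KS)$. Then $\|y\|\le s(t-\varepsilon H)+o(1)$, and $\max_iy_i=o(1)$ by (2).

By (4) and Lemma 5, the law of $X(t)$ is within $o(1)$ of a law lying stochastically below $\pi_{\lambda+y}$ if $\sigma=1$, or above $\pi_{\lambda-y}$ if $\sigma=-1$. The proof of Proposition 3 shows that $\tilde d(t)$ is attained on an increasing or a decreasing event, respectively. Hence
$$d(t)\le\tilde d(t)\le\|\pi_{\lambda+\sigma y}-\pi\|_{\rm TV}+o(1),$$
and (15) applies. In particular, $d(T)=o(1)$ by (2). This covers $t>T$, since $d$ is nonincreasing.

**Lower bound.** By (2) and continuity, we may assume $0<t\le T-2H$. Define $y$ according to two cases.

- If $s(t+\varepsilon H/2)\ge D^{1/4}$, scale $w(t+\varepsilon H/2)$ down to norm $B$.
- Otherwise, scale $w(t+\varepsilon H)$ to norm $\min\{B,s(t+\varepsilon H)\}$.

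In both cases $y\le w(t+\varepsilon H/2)$ and $\max_iy_i=o(1)$, using (2) in the second case. Apply (5) at time $t+h$ to the coordinates with $y_k\ge1/I$:
$$\sum_k\mathbb E\big((y_k-W_k(t+h))^+\big)^2\le\frac{CB^2}{\varepsilon\ell}+\frac1I=o(1).$$
By Lemma 5, the law of $X(t+h)$ is within $o(1)$ of a law lying above $\pi_{\lambda+y}$ if $\sigma=1$, or below $\pi_{\lambda-y}$ if $\sigma=-1$. Evaluate it on the monotone event $\{x:\pi_{\lambda+\sigma y}(x)>\pi(x)\}$. By (15),
$$d(t)\ge\tilde d(t+h)\ge\Psi(\|y\|)-o(1)\ge\Psi(s(t+\varepsilon H))-\varepsilon .$$

Q.E.D.

**Proof of Corollary 1.**

Constants may now depend on $\theta$. The vector $u_k(t)=(1-\theta)\lambda_k\mathbb P(\zeta_k>t)$ solves $u'=(uP-u)/\tau(\lambda)$ and satisfies $u\ge uP$. By Lemma 1, $u$ is a supersolution of $w'=(wP-w)/\tau(\lambda-w)$. For $\eta\in(0,1)$, the function $\eta u((1+C\eta)t)$ is a subsolution. Thus
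$$\eta u((1+C\eta)t)\le w(t)\le u(t),\qquad c\eta^2\mathcal S((1+C\eta)t)\le s(t)^2\le C\mathcal S(t).$$
Since $\eta$ is arbitrary, the stated condition on $\mathcal S$ is equivalent to the same condition on $s$.

Let $k$ maximize $\mathbb E\zeta_k$, so that $\mathbb E\zeta_k\ge cH$. The Markov property gives $\mathbb P(\zeta_k>\mathbb E\zeta_k/2)\ge1/2$. Hence $w_k(cH)\ge c$, and (2) gives $s(cH/2)\to\infty$. So both cutoff and the condition on $s$ force $t_*\ge cH$. The time shifts in Theorem 1 are then arbitrarily small fractions of $t_*$, and the equivalence follows.

Q.E.D.

**Proof of Corollary 2.**

A reversed route from layer $l$ visits layers $l,\dots,1$ once each, so $H=D=L$ and $\log I=o(L)$. For $\theta<1$, the claim follows from Corollary 1 and exponential concentration for sums of independent exponentials.

Let $\theta>1$, and let $\hat\tau_l$ be the $l$th summand of $t_*$. By uniqueness, the solution of (1) is constant within layers. Put $v_l=w_l/\lambda_l\in[0,\theta-1]$, $b_l=\int_t^\infty v_l$ and $b_0=0$. Convexity of $m_l$ gives
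$$b_l-b_{l-1}=\frac{m_l(\lambda_l(1+v_l))-m_l(\lambda_l)}{\lambda_l}\le\hat\tau_lv_l .$$
Thus $b_l'\le(b_{l-1}-b_l)/\hat\tau_l$. By comparison,
$$v_l(t+1)\le b_l(t)\le CL\,\mathbb P\Big(\sum_{j=1}^L\hat\tau_jE_j>t\Big).$$
This is exponentially small in $L$ for $t\ge(1+\varepsilon/2)t_*$, so $s((1+\varepsilon)t_*)\to0$.

Conversely, $b_L(0)=(\theta-1)t_*$ and $v_L\le\theta-1$, so $b_L((1-\varepsilon/2)t_*)\ge\varepsilon(\theta-1)t_*/2$. Since $b_L(2t_*)\to0$ and $v_L$ is nonincreasing, $v_L((1-\varepsilon/2)t_*)$ stays bounded away from zero. By (2), $s((1-\varepsilon)t_*)\to\infty$. Theorem 1 gives cutoff.

Q.E.D.

**Lemma 5.** (Approximate domination) Let $t>0$, and let $z$ be admissible with all $z_i\ge\kappa/2$. The law $\nu$ of $X(t)$ is within total variation distance
$$C\Big(\sum_i\mathbb E\big((Z_i(t)-z_i)^+\big)^2\Big)^{1/2}$$
of a law stochastically below $\pi_z$. The same holds with $(z_i-Z_i(t))^+$ and "above".

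**Proof of Lemma 5.** Let $\nu_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. By (3), its ratios are
$$y_i(n):=\frac{\varphi_i(n+1)\nu_i(n+1)}{\nu_i(n)}=\mathbb E[Z_i\mid X_1,\dots,X_{i-1},X_i=n].$$
Let $\hat\nu_i$ have ratios $\hat y_i=\min(y_i,z_i)$, and build $\hat\nu$ from these conditional laws. Sequential coupling shows that $\hat\nu$ lies below $\pi_z$. For the second statement use the maximum; the rest of the proof is identical.

For some $\varrho=\varrho(\kappa)<1$, we have $\hat\nu_i(l)\le C\varrho^{l-n}\hat\nu_i(n)$ whenever $l\ge n$. Cauchy–Schwarz with weights $\varrho^{(l-n)/2}$ gives
$$\operatorname{Var}_{\hat\nu_i}f\le\sum_l\hat\nu_i(l)(f(l)-f(0))^2\le C\sum_n\hat\nu_i(n+1)(\nabla f(n))^2 .$$
Take $f=\sqrt{\nu_i/\hat\nu_i}$ and put $q_i=1-\sum_n\sqrt{\nu_i(n)\hat\nu_i(n)}$. Then
$$q_i\le\operatorname{Var}_{\hat\nu_i}f\le C\sum_n\nu_i(n)\big(\sqrt{y_i(n)}-\sqrt{\hat y_i(n)}\big)^2 .$$
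By Jensen's inequality,
$$q:=\sum_i\mathbb E_\nu q_i\le C\sum_i\mathbb E\big((Z_i-z_i)^+\big)^2 .$$

Let $\Lambda_i$ be the likelihood ratio of $\hat\nu$ to $\nu$ on the first $i$ coordinates. Let $J$ be the first index with $\Lambda_J>4$, or $I$ if there is none. Then
$$\mathbb E_\nu\sqrt{\Lambda_J}=1-\sum_i\mathbb E_\nu\big[\sqrt{\Lambda_{i-1}}\,q_i;\ i\le J\big]\ge1-2q .$$
The stopped laws are therefore within $2\sqrt q$ in total variation. On $\{\Lambda_J>4\}$, the mass of $\hat\nu$ is at least four times that of $\nu$, so $\hat\nu(\Lambda_J>4)\le\frac83\sqrt q$. Outside this event all coordinates have been revealed. Hence $\|\nu-\hat\nu\|_{\rm TV}\le5\sqrt q$.

Q.E.D.
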